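# The prediction risk of forward selection stopped by sequential cross-validation

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Coherence; early stopping; linear regression; minimax rate; selection bias.

*MSC 2010:* Primary 62J05; secondary 62C20

**Abstract:** Sequential cross-validation (SeqCV) stops forward selection (FS) at the first local minimum of the test error. We ask how much predictive accuracy this can lose, and find the exact worst-case rates for Gaussian designs. Over an $\ell_1$ ball the risk is of order $(\log p/n)^{1/3}$, whereas the global minimum attains $(\log p/n)^{1/2}$. Over $k$-sparse models with eigenvalue conditions it is $k^2\log p/n$ instead of $k\log p/n$. With coherence $\mu$, and under further growth conditions, the loss is a factor $\min\{k,1+k^2\mu^2\}$. The cause is accumulated selection bias, which creates a false local minimum in the true risk. We also find the exact rate when the rule waits for a prescribed number of unsuccessful steps, which may depend on the current model size.

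## 1. INTRODUCTION

Suppose that we observe $n$ independent copies of

$$Y=f+\epsilon,\qquad f=\sum_{j=1}^p\beta_jX_j,$$

and estimate $f$ by forward selection (FS). Wieczorek and Lei (2022) proposed stopping FS at the first local minimum of the test error. This rule, sequential cross-validation (SeqCV), avoids computing the whole path as ordinary cross-validation (FullCV) must. They proved that it is selection consistent under suitable conditions. They also noted that it can underfit at some cost in prediction, but did not quantify the cost.

How bad can the first local minimum be? One might expect it to be harmless. FS always tries the most promising variable, so when that variable fails on the test set there should be little left to find. We show that this reasoning is wrong by a polynomial factor. Let $n_c$ be the training sample size and put

$$\delta=\sqrt{\log(p)/n_c}.$$

Under the conditions of Section 3, the worst-case risks have the following exact orders.

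| Class of models | FullCV | SeqCV |
|---|---|---|
| $\lVert\beta\rVert_1\le1$, any correlations | $\delta$ | $\delta^{2/3}$ |
| $k$-sparse, eigenvalue conditions | $k\delta^2$ | $k^2\delta^2$ |
| the same, with coherence at most $\mu$ | $k\delta^2$ | $k\delta^2\min\{k,1+k^2\mu^2\}$ |

Two conditions that Wieczorek and Lei impose for support recovery thus become sharp boundaries for prediction. Their dimension condition $k^2\delta^2\to0$ is necessary and sufficient for uniform consistency of SeqCV over the sparse class. Their incoherence scale $\mu=O(1/k)$ is exactly the range in which SeqCV is rate optimal.

We also determine how far beyond a local minimum one must look. Suppose the rule stops at step $t$ only if the next $L(t)$ steps bring no improvement. We obtain the exact rate for every nondecreasing $L$. Over the $\ell_1$ ball it is optimal precisely when $L(t)$ is at least proportional to $t$. Such *patience* rules are familiar in neural network training, where growing patience is a known heuristic (Bengio, 2012).

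The closest earlier results concern other stopping rules. Barron et al. (2008) and Ing (2020) obtain risk bounds for greedy regression by minimizing a criterion over a long path. Kozbur (2020) obtains the rate $k\delta^2$ for FS stopped when the *training* improvement falls below a threshold. Stankewitz (2024) obtains optimal rates for orthogonal matching pursuit by comparing the training error with a noise estimate. For validation-based early stopping, Schuler et al. (2022) give a rate-preservation theorem for a boosting procedure. Ohn et al. (2026) study an early-stopping benchmark that is optimal when the risk curve is U-shaped. We know of no earlier sharp rate for the first local minimum along the FS path.

**Notation and definitions** For random variables, $\langle u,w\rangle=\mathbb E(uw)$ and $\|u\|^2=\langle u,u\rangle$, with fitted coefficients held fixed. Subscripts $c$ and $v$ denote the corresponding averages over the training and test sets. The span of $\{X_j:j\in J\}$ is $V_J$, and $P_J$ is the population projection onto it. The support of $\beta$ is $J_*$. The coherence of a correlation matrix is its largest absolute off-diagonal entry. We write $x\ll y$ for $x=o(y)$, $x\lesssim y$ for $x=O(y)$, and $x\asymp y$ when $x\lesssim y\lesssim x$.

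## 2. BACKGROUND

### 2.1. The forward selection algorithm

All variables have mean zero, and no intercept is fitted. Let $\hat f_J$ be the training least squares fit in $V_J$, and let $Q(J)=\|Y-\hat f_J\|_c^2$. Starting from $\hat J_0=\emptyset$, FS adds to $J=\hat J_t$ the variable with the largest *score*

$$g(j\mid J)=\{Q(J)-Q(J\cup j)\}^{1/2}=\frac{|\langle X_j,Y-\hat f_J\rangle_c|}{\operatorname{dist}_c(X_j,V_J)}.$$

The path is held constant once it interpolates the training data. We write $\hat f_t$ for the fit at step $t$ and $R_t=\|\hat f_t-f\|^2$ for its risk.

### 2.2. Stopping rules

Take a fixed number $B$ of splits, chosen independently of the data, each with $n_c$ training and $n_v=n-n_c$ test observations. This covers sample-splitting, $V$-fold, inverted $V$-fold and Monte Carlo cross-validation. Let $\widehat{MSE}(t)$ and $\bar R_t$ be the averages over splits of $\|Y-\hat f_t\|_v^2$ and $R_t$.

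A *patience schedule* is a nondecreasing function $L$ from the positive integers to themselves, possibly depending on $n$. Define

$$\hat k=\min\{t\ge1:\widehat{MSE}(t)\le\widehat{MSE}(s)\text{ for all }t<s\le t+L(t)\}.$$

SeqCV is $L\equiv1$ and FullCV is $L\equiv n_c$. Since $L$ is nondecreasing, any minimizer of $\widehat{MSE}$ on $\{1,\dots,\hat k\}$ also meets the stopping condition. Hence

$$\widehat{MSE}(\hat k)\le\widehat{MSE}(t)\qquad(1\le t\le\hat k).\tag{1}$$

For a class $\mathcal C$ of models, let $\mathcal R_L(\mathcal C)$ be the supremum over $\mathcal C$ of the median of $\bar R_{\hat k}$. We write $\mathcal R_{Seq}$ when $L\equiv1$.

Wieczorek and Lei finish by rerunning FS on all the data for $\hat k$ steps. Our lower bounds hold for every linear predictor with at most $\hat k$ variables, so they cover this version too. Our upper bounds concern the validated fits and, by convexity, their average.

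## 3. MAIN RESULTS

### 3.1. Arbitrary correlations

**Assumption 1** *The covariate vector is $N(0,\Sigma)$ for a positive definite correlation matrix $\Sigma$, and $\epsilon\sim N(0,1)$ is independent of it.*

**Assumption 2** *As $n\to\infty$, we have $p\ge n_c$ and $\delta\to0$, and $n_v/n_c$ is bounded away from $0$ and $\infty$.*

Both assumptions are in force throughout. The upper bound on $n_v/n_c$ is used only for the classical minimax bound in Appendix A6. In particular, our upper bounds and both propositions below also hold for vanishing training ratios.

Let $\mathcal C_1$ consist of all models with $\|\beta\|_1\le1$.

**Theorem 3.1.** *For every patience schedule,*

$$\mathcal R_L(\mathcal C_1)\asymp\delta+\max_{t\ge1}\min\left\{\frac1t,\ \delta\sqrt{\frac t{L(t)}}\right\}.$$

*For constant $L$ this is of order $\delta+(\delta^2/L)^{1/3}$. In particular, $\mathcal R_{Seq}(\mathcal C_1)\asymp\{\log(p)/n_c\}^{1/3}$.*

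**Corollary 3.1.** *A schedule that does not depend on $n$ attains the minimax rate $\delta$ over $\mathcal C_1$ if and only if $\inf_tL(t)/t>0$.*

The upper bounds in this section are proved in Appendix A2, and hold with probability $1-O(1/p)$. The lower bounds and corollaries are proved in Appendix A6.

### 3.2. Sparse models

Fix $0<\kappa\le10^{-4}$. The upper bounds allow any $\kappa\in(0,1]$. Let $\mathcal C_0(k)$ consist of the models with

$$|J_*|\le k,\qquad\lambda_{min}(\Sigma)\ge\kappa,\qquad\lambda_{max}(\Sigma_{J_*J_*})\le1/\kappa.$$

No condition is placed on the sizes of the coefficients.

**Theorem 3.2.** *Let $\Lambda=\max\{1,\max_{t\le k}t/L(t)\}$. If $k\delta\to0$, then*

$$\mathcal R_L(\mathcal C_0(k))\asymp\Lambda k\delta^2.$$

*The upper bound requires only $\Lambda k\delta^2\to0$.*

**Corollary 3.2.** *We have $\mathcal R_{Seq}(\mathcal C_0(k))\to0$ if and only if $k^2\log(p)/n_c\to0$. For FullCV, or for $L(t)=t$, the condition $k\log(p)/n_c\to0$ suffices.*

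The lower bounds in both theorems come from the following construction, proved in Appendix A4.

**Proposition 3.1.** *Let the positive integers $k,m,\ell$ and the number $\theta$ satisfy*

$$k\delta\to0,\qquad k\ge202m,\qquad\delta\ll\theta\ll\delta\sqrt{m/\ell}.$$

*For large $n$ there is a model in $\mathcal C_0(k)$, whose $k$ true variables are independent with common coefficient $\theta/10$, such that:*

1. *with probability tending to one, in every split, both the risk and the test error increase at each of the steps $m+1,\dots,m+\ell$;*
2. *every linear predictor with at most $m$ variables has risk at least $kθ^2/200=\|f\|^2/2$.*

Thus a rule with $L(m)\le\ell$ leaves at least half of the signal unexplained, while FullCV has risk $O(k\delta^2)=o(\|f\|^2)$. More test data cannot help, because the true risk has the same local minimum.

The intuition is as follows. Whenever FS chooses among many equally useful variables, the winner's coefficient is biased by about $\delta$. A single variable whose correlations with $m$ winners are of order $m^{-1/2}$ can collect these biases into a spurious score of order $\delta\sqrt m$. FS then prefers it to the remaining true variables, and the risk rises. Freedman (1983) described a related accumulation of bias after screening. The main difficulty here is to keep the collecting variable from acquiring any real predictive value as the path grows.

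### 3.3. On the effect of coherence

Let $\mathcal C_0(k,\mu)$ be the subclass of $\mathcal C_0(k)$ with coherence at most $\mu$.

**Theorem 3.3.** *If $k\delta\to0$, then*

$$\mathcal R_{Seq}(\mathcal C_0(k,\mu))\lesssim k\delta^2\min\{k,\,1+k^2\mu^2\}.$$

*If moreover $B=1$, $k^3\delta^2\to0$ and $\log k=o(\log p)$, the two sides have the same order.*

Under these conditions SeqCV is rate optimal if and only if $k\mu=O(1)$. The full factor $k$ is already lost at $\mu\asymp k^{-1/2}$. The lower bound uses a second construction, proved in Appendix A5, in which all correlations tend to zero.

**Proposition 3.2.** *Suppose that $B=1$, $k^3\delta^2\to0$, $\log k=o(\log p)$ and $\delta\ll\theta\ll\delta\sqrt k$. For large $n$ there is a model in $\mathcal C_0(k)$, with coherence $O\{\theta/(k\delta)\}$, in which SeqCV gives $\hat k\le k/4$ with probability tending to one. In this model every linear predictor with at most $k/4$ variables has risk at least $k\theta^2/200$.*

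## 4. PRACTICAL CHOICE OF PATIENCE

When prediction is the goal, we suggest $L(t)=\lceil ct\rceil$ for a fixed $c>0$. With $c=1$, the search ends when doubling the size of the best model so far has produced no better one. This rule computes at most $(1+c)\hat k+1$ steps. It is rate optimal over both $\mathcal C_1$ and $\mathcal C_0(k)$ without knowing the sparsity, the eigenvalues or the noise level. Any fixed patience, such as five or ten steps, has the same worst-case rate as SeqCV.

## 5. DISCUSSION

A small decrease in the training error of FS certifies that no remaining variable is strongly correlated with the residual. A rise in test error gives no such certificate, since the one variable that was tested may have won through bias inherited from earlier steps. Our theorems measure this difference in the worst case. They do not say how often it matters for a particular dataset.

We have treated Gaussian data and a fixed number of splits, which excludes leave-one-out cross-validation. We have not determined the joint effect of coherence and a general schedule, or whether the extra conditions for the lower bound in Theorem 3.3 can be removed.

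## APPENDIX

Throughout, $n$ is large, and constants depend only on $\kappa$, $B$ and the bounds on $n_v/n_c$. Quantities refer to one split unless stated otherwise. Put $Q_t=Q(\hat J_t)$ and $a_t=Q_t-\|\epsilon\|_c^2$. Both are nonincreasing in $t$.

### A1. Preliminary lemmas

**Lemma A1.** *There is $C_0\ge1$ such that, with $\eta_s=C_0\delta\sqrt s$, the following hold in every split with probability $1-O(1/p)$.*

*(a) If $\eta_s\le1/2$, $|J|\le s$ and $u,w\in\operatorname{span}(V_J,f,\epsilon)$, then $\langle u,w\rangle_c$ and $\langle u,w\rangle_v$ are within $\eta_s\|u\|\|w\|$ of $\langle u,w\rangle$.*

*(b) For every $t$ and all $u,w\in\operatorname{span}(\hat f_t,\hat f_{t+1},f,\epsilon)$, the product $\langle u,w\rangle_v$ is within $\eta_1\|u\|\|w\|$ of $\langle u,w\rangle$.*

*Proof.* For $d\le N$, the singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this to an orthonormal basis of each space. For (a), take $d\le s+2$ and $x^2=2(s+2)\log p$, and sum over at most $p^s$ sets for each $s\le p$. For (b), condition on the training set, take $d\le4$ and $x^2=4\log p$, and sum over $t\le n_c\le p$. ∎

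We work on this event from now on. In particular $\|\epsilon\|_c^2\le2$ and $\|X_j\|_c^2\le2$. For $J$ as in (a) and $\phi\in V_J$, expanding the square gives

$$\tfrac14\|f-\phi\|^2-4\eta_s^2\le\|Y-\phi\|_c^2-\|\epsilon\|_c^2\le2\|f-\phi\|^2+2\eta_s^2.\tag{2}$$

By (b), the same bounds hold on the test set for every $\phi=\hat f_t$, with $\eta_1$ in place of $\eta_s$. Together with (1), this yields

$$\bar R_{\hat k}\le8\bar R_t+24\eta_1^2\qquad(1\le t\le\hat k).\tag{3}$$

**Lemma A2.** *If $t<s$, $\eta_s\le1/2$ and $\widehat{MSE}(t)\le\widehat{MSE}(s)$, then in every split*

$$Q_t-Q_s\le192B\,\eta_s^2\max_{\text{splits}}Q_s.$$

*Proof.* Let $u=\hat f_s-\hat f_t$. Then $\|u\|_c^2=Q_t-Q_s$ and $\langle u,Y-\hat f_s\rangle_c=0$. The decrease in test error is

$$\|u\|_v^2+2\langle u,Y-\hat f_s\rangle_v\ge\tfrac12\|u\|^2-4\eta_s\|u\|\|Y-\hat f_s\|\ge\tfrac16(Q_t-Q_s)-32\eta_s^2Q_s.$$

The sum of the left side over splits is nonpositive. ∎

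The next two inequalities are standard (Barron et al., 2008; Das and Kempe, 2011).

**Lemma A3.** *(a) In $\mathcal C_1$, we have $(a_t)_+^2\le8(a_t-a_{t+1})$, and $a_t\le8/t$ for $t\ge1$.*

*(b) If $\lambda_{min}(\Sigma)\ge\kappa$ and $\eta_{t+|K|}\le1/2$, then $Q_t-Q(\hat J_t\cup K)\le4\kappa^{-1}|K|(a_t-a_{t+1})$. In particular, $K=J_*$ gives $a_t\le4\kappa^{-1}k(a_t-a_{t+1})$ in $\mathcal C_0(k)$.*

*Proof.* Let $r=Y-\hat f_t$. The greedy choice gives $\langle r,X_j\rangle_c^2\le2(a_t-a_{t+1})$ for all $j$.

For (a),

$$Q_t=\langle r,f+\epsilon\rangle_c\le\max_j|\langle r,X_j\rangle_c|+(Q_t+\|\epsilon\|_c^2)/2.$$

This proves the first claim. It follows that $1/a_{t+1}-1/a_t\ge1/8$ whenever $a_{t+1}>0$, which proves the second.

For (b), write $u=\hat f_{\hat J_t\cup K}-\hat f_t=\sum_j\alpha_jX_j$. Then $\|u\|_c^2=\sum_{j\in K}\alpha_j\langle r,X_j\rangle_c$ and $\|\alpha\|_2^2\le2\|u\|_c^2/\kappa$. Apply Cauchy–Schwarz. ∎

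The following is a version of results of Zhang (2011) and Kozbur (2020). We include a short proof under our assumptions.

**Lemma A4.** *If $k\delta^2\to0$, there is an integer $M=M(\kappa)$ such that $R_{Mk}\lesssim k\delta^2$ on $\mathcal C_0(k)$.*

*Proof.* Put $\omega=\kappa^2/32$, choose $M>8\kappa^{-1}\{1+\log(1/\omega)\}$, and let $\eta=\eta_{(2M+1)k}$. By (2), it suffices to rule out $a_{Mk}>136\eta^2/\kappa^2$. Suppose this inequality holds.

For $t<Mk$, let $t'$ be the first step with $a_{t'}\le\omega a_t$. Lemma A3(b) gives $t'\le t+Mk$. Let $K_t=J_*\cap(\hat J_{t'}\setminus\hat J_t)$ and $\phi=\sum_{j\in\hat J_{t'}}\beta_jX_j$, so that $\phi\in V_{\hat J_t\cup K_t}$. The eigenvalue bounds and (2) give

$$\|f-\phi\|^2\le\kappa^{-2}R_{t'}\le\kappa^{-2}(4\omega a_t+16\eta^2).$$

By (2) again, $Q(\hat J_t\cup K_t)-\|\epsilon\|_c^2\le a_t/2$. Lemma A3(b) now implies

$$1\le8\kappa^{-1}|K_t|\,(1-a_{t+1}/a_t).$$

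Sum over $t<Mk$. A true variable entering at step $i+1$ belongs to $K_t$ only if $t\le i$ and $a_t<a_i/\omega$. Since $1-x\le\log(1/x)$, the corresponding terms $1-a_{t+1}/a_t$ with $t<i$ sum to at most $\log(1/\omega)$. The term with $t=i$, if present, is at most one. Thus $Mk\le8\kappa^{-1}k\{1+\log(1/\omega)\}$, a contradiction. ∎

### A2. Proofs of the upper bounds

Let $t_0=\lceil1/\delta\rceil$ for $\mathcal C_1$ and $t_0=Mk$ for $\mathcal C_0(k)$. By (2) and Lemmas A3 and A4, $\bar R_{t_0}$ is $O(\delta)$ and $O(k\delta^2)$, respectively. If $\hat k\ge t_0$, all the upper bounds follow from (3). We may therefore suppose that $t=\hat k<t_0$.

Put $\ell=\min\{t,L(t)\}$ and $s=t+\ell$. Let $a^*$ be the maximum of $(a_s)_+$ over splits. Lemma A2 gives

$$a_t-a_s\lesssim t\delta^2(a^*+2).\tag{4}$$

*Theorem 3.1.* Here $a^*\le8$. Summing Lemma A3(a) over $\ell$ steps gives $\ell(a^*)^2\lesssim t\delta^2$. Since $t\delta^2\lesssim\delta$, we obtain $a_t\lesssim\delta+\delta\sqrt{t/L(t)}$. Also $a_t\le8/t$, and $R_t\le4a_t+O(\delta)$ by (2). These inequalities give the bound.

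*Theorem 3.2.* Monotonicity of $L$ gives $t/\ell\le M\Lambda$. Summing Lemma A3(b) over $\ell$ steps and using (4), we get $a^*\lesssim\Lambda k\delta^2(a^*+2)$. Since $\Lambda k\delta^2\to0$, it follows that $a^*\lesssim\Lambda k\delta^2$. Now apply (4) and (2).

*Theorem 3.3.* The bound $k^2\delta^2$ was just proved. For the other bound, $s=t+1$. Write $u=\hat f_s-\hat f_t=\sum_i\alpha_iX_i$, and let $j$ be the new variable. Then $u$ is $\alpha_j$ times the training residual of $X_j$ on $\hat J_t$. The coefficients of that regression have $\ell_1$ norm at most $2\kappa^{-1}t(\mu+\eta_2)$. Since $|\alpha_j|\le\|u\|/\sqrt\kappa$ and $k\delta\to0$, we have $\|\alpha\|_1\lesssim(1+k\mu)\|u\|$.

In the proof of Lemma A2, treat $\epsilon$ and $f-\hat f_s$ separately. The decrease in test error is then at least

$$\tfrac12\|u\|^2-4\eta_1\|\alpha\|_1-4\eta_s\|u\|R_s^{1/2}\ge\tfrac14\|u\|^2-C(1+k\mu)^2\delta^2-Ck\delta^2R_s.$$

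Sum over splits and use $R_s\lesssim a^*+k\delta^2$ to get

$$a_t-a_s\lesssim(1+k\mu)^2\delta^2+k\delta^2a^*.$$

Lemma A3(b) and $k^2\delta^2\to0$ yield $a^*\lesssim k(1+k\mu)^2\delta^2$. The same bound follows for $a_t$, and for $R_t$ by (2). ∎

### A3. Scores in designs built from latent variables

In both constructions, the covariates are linear combinations of finitely many independent standard normal *latent variables*. Define $\xi$ in their span by $\langle u,\xi\rangle=\langle u,\epsilon\rangle_c$ for all $u$ in that span. Given the training noise, the coordinates of $\xi$ are independent $N(0,\|\epsilon\|_c^2/n_c)$ variables. Hence, for any $O(p)$ prescribed vectors $u$, with probability tending to one,

$$|\langle u,\xi\rangle|\le2\delta\|u\|.\tag{5}$$

Put $r_J=P_J^\perp(f+\xi)$. Call $|\langle X_j,r_J\rangle|/\|P_J^\perp X_j\|$ the *ideal score*. The same expression with $\xi=0$ is the *population score* $g_0$. All three scores are invariant under rescaling of the covariates, so we may compute them before standardizing.

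**Lemma A5.** *Suppose that $\lambda_{min}(\Sigma)\ge\kappa$, $k\delta\to0$, $\delta\ll\theta\le\delta\sqrt k$ and $\|f\|^2\lesssim k\theta^2$. The following hold uniformly over $|J|<k$ and $j\notin J$.*

*(a) We have $\|f-\hat f_J\|\lesssim\theta\sqrt k=o(1)$ and $\langle X_j,Y-\hat f_J\rangle_c=\langle X_j,r_J\rangle+O(k\delta\theta)$. The score and the ideal score differ by $O(k\delta\theta)$.*

*(b) If FS adds $j$ to $J$ with score $g\ge\theta/9$, and $g_0\le g/3$, then both the risk and the test error increase.*

*Proof.* The first claim follows from $Q(J)\le Q(\emptyset)$ and (2). For $u\in V_{J\cup j}$, Lemma A1(a) then gives

$$\langle u,Y-\hat f_J\rangle_c=\langle u,f+\xi-\hat f_J\rangle+O(k\delta\theta\|u\|).$$

The left side vanishes on $V_J$, so $\|\hat f_J-P_J(f+\xi)\|\lesssim k\delta\theta$. Taking $u=X_j$ proves the second claim. The third follows because $\operatorname{dist}_c(X_j,V_J)=\{1+O(\eta_k)\}\|P_J^\perp X_j\|$, while $\|P_J^\perp X_j\|\ge\sqrt\kappa$ and $g\lesssim\theta\sqrt k$.

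For (b), let $u=\hat f_{J\cup j}-\hat f_J$, so $\|u\|=\{1+o(1)\}g$. Since $u$ is orthogonal to $V_J$ on the training set, $\|P_Ju\|\le\eta_k\|u\|$. Therefore

$$\langle u,f-\hat f_J\rangle=\langle u,P_J^\perp f\rangle+\langle P_Ju,f-\hat f_J\rangle\le\|u\|\{g_0+o(\theta)\}.$$

The risk changes by $\|u\|^2-2\langle u,f-\hat f_J\rangle\ge\{1/3-o(1)\}g^2$. By Lemma A1(b), the change in test error differs from this by $O(\delta g)=o(g^2)$. ∎

### A4. Proof of Proposition 3.1

**The model.** Take latent variables $W_1,\dots,W_k$, $T_1,\dots,T_\ell$, $H_i$ and $Z_{ij}$. Let $E_1,\dots,E_m$ be the normalized sums of $m$ disjoint groups of 100 of the $W$'s, and put $E_0=0$. Set

$$\gamma=\frac1{20},\qquad\sigma_i=(-1)^i,\qquad\bar T=\ell^{-1/2}\sum_lT_l,\qquad\rho=\frac{(9+2\gamma^2)\theta\sqrt\ell}{2\gamma m\delta}.$$

The hypotheses imply $\ell\ll m$ and $\rho^2m\to0$.

The covariates are the true variables $W_l$, the *traps* $T_l$, and $m$ blocks of *proxies*

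$$A_{ij}=2E_i-E_{i-1}+\gamma(H_i+Z_{ij})+\sigma_i\rho\bar T,\qquad1\le i\le m.$$

An odd block has one proxy and an even block has $\lfloor\sqrt p\rfloor$. Since $k\ll\sqrt p$, this uses fewer than $p$ covariates. The remaining covariates are further independent latent variables. Let $f=(\theta/10)\sum_lW_l$, so that $\langle E_i,f\rangle=\theta$ for $i\ge1$.

To bound $\lambda_{min}(\Sigma)$, consider a linear combination of these covariates with norm one. Its $Z$ coordinates show that the vector of proxy coefficients has norm at most 20. Its $H$ coordinates give the same bound for the vector of their block sums. The coefficient vectors on the $W$'s, the traps and the remaining covariates therefore have norms at most 61, 2 and 1. Proxies have variance less than 6. After standardization, $\lambda_{min}(\Sigma)^{-1}\le6\cdot20^2+61^2+5<10^4$, so the model belongs to $\mathcal C_0(k)$.

At least $k-100m$ true variables are independent of every other covariate. A predictor with $m$ variables omits at least $k/2$ of these, which proves claim 2.

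For claim 1 it suffices to treat one split. Apply (5) to all the latent variables, to the $E_i$, and to the vectors

$$\sum_{i\le t}\sigma_i(2E_i-E_{i-1}+\gamma H_i)-\gamma\sum_{i\le t,\ i\text{ odd}}Z_{i1}\qquad(t\le m),$$

which have norm $O(\sqrt m)$. Put $\zeta_{ij}=\langle Z_{ij},\xi\rangle$. Given training noise with $\|\epsilon\|_c\to1$, the events $\zeta_{ij}\ge0.6\delta$ are independent with probability $p^{-0.18+o(1)}$. So, with probability tending to one,

$$\max_j\zeta_{ij}\ge0.6\delta\quad\text{for every even }i.\tag{6}$$

**Step 1: the projection coefficients.** Let $J$ contain one proxy $A_{ij_i}$ from each block $i\le t$, together with a set $U$ of traps. We require $U=\emptyset$ unless $t=m$. Let $b\in\mathbb R^t$ be the vector of proxy coefficients in $P_J(f+\xi)$. After projecting out the traps in $U$, the normal equations are

$$(\Omega+2\gamma^2I+\rho_U^2\sigma\sigma^T)b=d+w.\tag{7}$$

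Here $\rho_U^2=\rho^2(1-|U|/\ell)$ and $d=\theta(2,1,\dots,1)^T$. The matrix $\Omega$ is tridiagonal, with diagonal $(4,5,\dots,5)$ and adjacent entries $-2$. The entry $w_i$ is the inner product of $\xi$ with the $i$th selected proxy after its components in $U$ are removed. By (5) and $\rho\sqrt\ell\to0$,

$$\|w\|_\infty\lesssim\delta,\qquad\sigma^Tw=\gamma\sum_{i\le t,\ i\text{ even}}\zeta_{ij_i}+o(m\delta).$$

The solution of $\Omega b^\circ=d$ is $b_i^\circ=\theta(1-2^{i-t-1})$. Diagonal dominance gives $\|\Omega^{-1}\|_{\infty\to\infty}\le1$ and $\Omega\succeq I$. Hence $\|b-b^\circ\|_\infty\le O(\delta)+(2\gamma^2+\rho^2m)\|b\|_\infty$, and so

$$\|b-b^\circ\|_\infty\le3\gamma^2\theta.\tag{8}$$

Let $D=\sigma^Tb$. We have $\sigma^T\Omega b=9D-3\sigma_1b_1-2\sigma_tb_t$ and $\sigma^Td=O(\theta)$. Multiplying (7) by $\sigma^T$ gives

$$(9+2\gamma^2+\rho_U^2t)D=\sigma^Tw+O(\theta).\tag{9}$$

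Thus the signal cancels in $D$ up to boundary terms, while the selection biases add. In particular $D=O(m\delta)$ and $\rho^2D=o(\delta)$.

**Step 2: the scores.** We compute ideal scores for $J$ as in Step 1. By Lemma A5(a), the actual scores differ by $o(\theta)$.

- A proxy in block $t+1$ has inner product $\theta+2b_t+o(\theta)$ with $r_J$, or $2\theta+o(\theta)$ if $t=0$. Its squared norm is at most $5+2\gamma^2+o(1)$. By (8), its score exceeds $0.8\theta$.
- A proxy in a later block has inner product $\theta+o(\theta)$ with $r_J$, and distance at least $\sqrt5$ from $V_J$. Its score is below $0.5\theta$.
- An unselected proxy in block $i\le t$ satisfies $\langle A_{ij},r_J\rangle=\langle A_{ij}-A_{ij_i},r_J\rangle=\gamma^2b_i+O(\delta)$. Its distance from $V_J$ is at least $\gamma$, so its score is below $0.06\theta$.
- A true variable in group $i\le t$ has inner product $(\theta-2b_i+b_{i+1})/10+O(\delta)$ with $r_J$, where $b_{t+1}=0$. For any other true variable the inner product is $\theta/10+O(\delta)$. The squared distance from $V_J$ is at least $0.99$. By (8), these scores are below $0.11\theta$.
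- The additional independent covariates have scores $o(\theta)$.

Finally, an unselected trap satisfies $\langle T_l,r_J\rangle=-\rho D/\sqrt\ell+O(\delta)$. Also $\|P_JT_l\|^2\le\rho^2m\to0$, since $\Omega\succeq I$. By (9), its score is

$$\frac{\theta}{2m\delta}\Big|\sum_{i\le t,\ i\text{ even}}\zeta_{ij_i}\Big|+o(\theta)\le\frac\theta2+o(\theta).\tag{10}$$

By induction, FS takes one proxy from block $i$ at step $i$, for $i=1,\dots,m$.

**Step 3: the bias of the winners.** Define an auxiliary path that always takes the highest-scoring proxy in block $i$ at step $i$. By Step 2, it agrees with FS with probability tending to one. Its model $J$ and its training residual before step $i$ are independent of the training values of the $Z_{ij}$ in block $i$.

Write $A_{ij}=A_i^0+\gamma Z_{ij}$ and $\nu_i^2=\operatorname{dist}_c(A_i^0,V_J)^2+\gamma^2$. Apply conditional Gaussian and chi-squared tail bounds, with a union bound over at most $p$ pairs $(i,j)$. Since $m/n_c=o(\delta)$, with probability tending to one they give, uniformly,

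$$\operatorname{dist}_c(A_{ij},V_J)=\nu_i\{1+O(\delta)\},\qquad\langle Z_{ij},f-\hat f_J\rangle_c=O(\delta\|f-\hat f_J\|_c)=o(\delta).$$

By Step 2 and Lemma A5(a), $\langle A_{ij},Y-\hat f_J\rangle_c$ lies in $[\theta,3\theta]$. As $\theta\to0$, the score of $A_{ij}$ multiplied by $\nu_i$ equals

$$\langle A_i^0,Y-\hat f_J\rangle_c+\gamma\zeta_{ij}+o(\delta).$$

The first term does not depend on $j$. By (6), the winner in every even block has $\zeta_{ij_i}\ge\delta/2$.

**Step 4: the traps enter.** When $t=m$, Step 3 and (10) show that every unselected trap has score at least $\theta/8-o(\theta)$, whatever $U$ is. All other scores are below $0.11\theta$. FS therefore selects the $\ell$ traps consecutively.

Repeating Step 1 with $\xi=0$ gives $D=O(\theta)$. The population score of each trap is thus $O(\rho\theta)=o(\theta)$, and Lemma A5(b) proves claim 1. ∎

### A5. Proof of Proposition 3.2

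**The model.** The hypotheses imply $k\to\infty$ and $k\theta\to0$, so the errors $O(k\delta\theta)$ in Lemma A5 are now $o(\delta)$. Put

$$k'=\lfloor k/4\rfloor,\qquad h^2=200/k,\qquad\lambda=\sqrt2\,\delta,\qquad\rho=h^2\theta/(4\lambda).$$

Then $h^2\ll\rho\ll h$ and $h^2\theta=o(\delta)$.

Take latent variables $W_1,\dots,W_k,T,H_+,H_-$ and $Z_j$. Let $F_+$ and $F_-$ be normalized sums of two disjoint groups of $k'$ of the $W$'s, and let $G_\pm=(F_\pm+H_\pm)/\sqrt2$. The covariates are the $W$'s, the trap $T$, and the proxies

$$A_j=hG_\pm\pm\rho T+Z_j,$$

of which $k$ carry the minus sign and $p-2k-1$ the plus sign. Let $f=\beta_0\sum_lW_l$, where $\beta_0=\theta/(h\sqrt{k'/2})=\{1+o(1)\}\theta/5$. Then $\langle hG_\pm,f\rangle=\theta$.

The coherence is $O(\rho)=O\{\theta/(k\delta)\}$. For a linear combination of norm one, the $Z$ and $H$ coordinates show, as before, that the coefficient vectors on the proxies, the $W$'s and $T$ have norms at most $1$, $2$ and $1+o(1)$. So the standardized model lies in $\mathcal C_0(k)$.

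At least $k/2$ true variables are independent of all other covariates. Any predictor with at most $k/4$ variables therefore has risk at least $k\beta_0^2/4\ge k\theta^2/200$.

Apply (5) to the latent variables and to $G_\pm$, and put $\zeta_j=\langle Z_j,\xi\rangle$. Since $k=p^{o(1)}$, Gaussian tail bounds give two further facts with probability tending to one. Every minus proxy has $\zeta_j=o(\delta)$, and the $k$ largest values among plus proxies are all $\lambda+o(\delta)$.

**Step 1: the scores.** Suppose $J$ consists of $n_+$ plus proxies and $n_-$ minus proxies. Define

$$x_\pm=h^2n_\pm,\qquad\pi_+=\frac{\theta+\lambda}{1+x_+},\qquad\pi_-=\frac\theta{1+x_-},\qquad\Gamma=\pi_+-\pi_-.$$

Our induction hypothesis is that $x_\pm\le4$, that $|\Gamma|\le2\lambda$, and that every selected plus proxy has $\zeta_j=\lambda+o(\delta)$.

Let $b_j$ be the coefficients of $P_J(f+\xi)$, let $S_\pm$ be their sums over the two families, and put $D=S_+-S_-$. Then

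$$\tau_\pm:=\langle hG_\pm\pm\rho T,r_J\rangle=\theta-h^2S_\pm\mp\rho^2D+o(\delta).\tag{11}$$

Hence $y:=\tau_--\tau_+=(h^2+2\rho^2)D+o(\delta)$, and so $\rho^2D=o(|y|+\delta)$. The normal equations say that $b_j=\tau_\pm+\zeta_j$ for selected proxies. Substituting into (11) gives

$$\tau_++\lambda=\pi_++o(|y|+\delta),\qquad\tau_-=\pi_-+o(|y|+\delta).$$

Subtracting shows first that $y=O(\delta)$, and then that $y=\lambda-\Gamma+o(\delta)$.

An unselected proxy has inner product $\tau_\pm+\zeta_j>0$ with $r_J$. Its distance from $V_J$ is $1+O(h^2)$ and is the same throughout its family. Thus the best score in each family is $\pi_\pm+o(\delta)$. Moreover, the winning plus proxy has $\zeta_j$ within $O(k\delta\theta)$ of the largest available value. This renews the last part of the induction hypothesis with an error that does not depend on earlier errors. All the $o(\cdot)$ terms are therefore uniform over steps.

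A true variable has inner product $\beta_0+O(\delta)$ or $\beta_0\{1-h^2S_\pm/(2\theta)\}+O(\delta)$ with $r_J$, and distance $1-o(1)$ from $V_J$. By (11), $h^2S_\pm=\theta-\pi_\pm+o(\theta)$, so its score is at most $\theta/5+o(\theta)$.

The trap has $\langle T,r_J\rangle=-\rho D+O(\delta)$ and $\|P_JT\|^2\le\rho^2|J|\to0$. Its score is

$$\frac\theta4\left|1-\frac\Gamma\lambda\right|+o(\theta).\tag{12}$$

**Step 2: the path.** Initially $\Gamma=\lambda$. A plus step requires $\Gamma\ge-o(\delta)$ and lowers $\Gamma$ by at most $h^2(\theta+\lambda)=o(\delta)$. A minus step requires $\Gamma\le o(\delta)$ and raises it by $o(\delta)$. Consequently $-o(\delta)\le\Gamma\le\lambda$ throughout, and $\Gamma=o(\delta)$ from the first minus step onward.

Before that step, $\pi_-=\theta$ and $x_+=o(1)$, and a proxy always wins. So a minus step does occur. Afterwards, (12) equals $\theta/4+o(\theta)$, which exceeds the score of every true variable. Proxies can then win only while $\pi_\pm\ge\theta/4-o(\theta)$. This keeps $x_\pm\le3+o(1)$ and completes the induction.

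The first non-proxy selected is therefore $T$. It enters with score $g=\theta/4+o(\theta)$ when $x_\pm=3+o(1)$, after $\{0.03+o(1)\}k$ steps.

**Step 3: the trap is harmful.** For the model just before $T$ enters, repeat (11) and the normal equations with $\xi=0$. The resulting value $y_0$ of $y$ satisfies

$$\{1+o(1)\}y_0=\frac\theta{1+x_-}-\frac\theta{1+x_+}=\frac\lambda{1+x_+}-\Gamma=\frac\lambda4+o(\delta).$$

Thus $g_0=\{1+o(1)\}\rho y_0/h^2=\theta/16+o(\theta)\le g/3$. By Lemma A5(b), the test error rises when $T$ enters. Hence $\hat k\le k/4$. ∎

### A6. Proofs of the lower bounds and corollaries

**The classical bound.** We recall the argument for the minimax rate; see Raskutti et al. (2011). Let $\Sigma=I$ and $k\le\sqrt p$. Form $k$ disjoint groups of $q=\lfloor p/k\rfloor$ coordinates, and give one coordinate in each group the coefficient $c\delta$. Greedy packing yields $N\ge(\sqrt q/2)^k\ge p^{k/5}$ such vectors, any two differing in at least $k/2$ groups.

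Their squared distances are at least $c^2k\delta^2$. The pairwise Kullback–Leibler divergences of the samples are at most $K=c^2(n/n_c)k\log p$. By Fano's inequality, the largest error probability of any test is at least $1-(K+\log2)/\log N$, which exceeds $3/4$ for a small constant $c$. Every estimator therefore has worst-case median risk $\gtrsim k\delta^2$, even at coherence zero. Taking $k=\lfloor1/\delta\rfloor$ gives the lower bound $\delta$ over $\mathcal C_1$.

For each theorem, write $\mathcal R$ for the worst-case risk. We suppose that $\mathcal R$ is of smaller order than claimed along a subsequence, and derive a contradiction.

*Theorem 3.1.* Let $\psi$ be the maximum in the statement, attained at $t=m$. Since $\mathcal R\gtrsim\delta$, we must have $\delta\lesssim\mathcal R\ll\psi$. Put $\theta=\sqrt{\mathcal R\psi}$, $\ell=L(m)$ and $k=\lfloor1/\theta\rfloor$. Then

$$\delta\ll\theta\ll\min\{1/m,\ \delta\sqrt{m/\ell}\},$$

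so $k\delta\to0$ and $k/m\to\infty$. Proposition 3.1 applies, and its model has $\|\beta\|_1\le1/10$. In that model $\hat k\le m$ with probability tending to one. Hence $\mathcal R\gtrsim k\theta^2\asymp\theta$, contradicting $\mathcal R\ll\theta$.

*Theorem 3.2.* Now $k\delta^2\lesssim\mathcal R\ll\Lambda k\delta^2$, so $\Lambda\to\infty$. Choose $\theta$ by

$$k\theta^2=(\mathcal R\,\Lambda k\delta^2)^{1/2}.$$

Then $\delta\ll\theta\ll\delta\sqrt\Lambda$ and $\mathcal R\ll k\theta^2$. Let $t\le k$ satisfy $t/L(t)=\Lambda$, and put $m=\lfloor t/202\rfloor$ and $\ell=L(m)$. Monotonicity of $L$ gives $m/\ell\ge\Lambda/404$. Proposition 3.1 yields the contradiction $\mathcal R\ge k\theta^2/200$.

*Theorem 3.3.* Choose $\theta$ in the same way, with $\min\{k,1+k^2\mu^2\}$ in place of $\Lambda$. Then $\delta\ll\theta\ll\delta\min\{\sqrt k,k\mu\}$. The model in Proposition 3.2 has coherence $o(\mu)$ and gives the same contradiction.

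*Corollary 3.1.* As $\delta\to0$, the rate in Theorem 3.1 divided by $\delta$ tends to $1+\sup_t\sqrt{t/L(t)}$. This is finite exactly when $\inf_tL(t)/t>0$.

*Corollary 3.2.* Sufficiency follows from Theorem 3.2. For necessity, suppose that $\mathcal R=\mathcal R_{Seq}(\mathcal C_0(k))\to0$ while $k\delta$ is bounded away from zero along a subsequence. The classical bound gives $\mathcal R>0$. Put $k_0=\lceil\mathcal R^{1/4}/\delta\rceil$. Then $k_0\delta\to0$, and eventually $k_0\le k$. Since $\mathcal C_0(k_0)\subseteq\mathcal C_0(k)$, Theorem 3.2 gives $\mathcal R\gtrsim k_0^2\delta^2\ge\mathcal R^{1/2}$, which is impossible. ∎
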